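# Optimal Inference in Price-Exposure Designs with Persistent Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Price-exposure designs instrument local activity with the product of regional exposure and one commodity price. The inference theorem of Moreno-Louzada, Figueira and Picchetti (2025) is asymptotic and requires prices to be independent over time. This paper assumes instead that price changes are stationary, and determines how precise inference can then be. We construct a confidence set for the 2SLS estimand that is valid in finite samples, with heterogeneous effects, arbitrary residuals and any first-stage strength. For integrated and fractionally integrated prices, we derive the power envelope of all valid procedures in the limit of a long panel and a small level $\alpha$. The envelope is given by a sojourn time of fractional Brownian motion, and our set comes arbitrarily close to it without knowing the order of integration. For a random walk, the optimal length is $\frac{64}{15}\sqrt{2/\pi}\,(\alpha TL)^{-1/2}$ times the ratio of residual to price volatility, where $T$ is the length of the panel and $L$ that of the price record. With independent prices and a mild condition on the residuals, the same set is asymptotically the original price-exposure interval.

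## 1 Introduction

Many studies of commodity booms rely on the instrument

$$Z_{it}=A_i\times p_t,$$

where $A_i$ measures the exposure of region $i$ and $p_t$ is a log world price. Moreno-Louzada, Figueira and Picchetti (2025), hereafter MFP, analyze this design holding potential outcomes fixed and treating prices as random. Their Theorem 1 states that 2SLS is asymptotically normal as the numbers of regions $N$ and periods $T$ grow. It motivates their price-exposure (PE) standard error.

The theorem requires prices to be independent across dates and sectors, and MFP leave serial correlation and co-movement for future work. Commodity prices, however, are highly persistent. This paper asks what can be learned when the researcher knows only that price changes are stationary.

The first contribution is a confidence set that is valid under this assumption for every $N$ and $T$. It allows drift, unit roots, long memory, heavy tails and linear co-movement. It needs no moment or mixing conditions.

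Second, we find the best precision that any valid procedure can have when the price is persistent, and we show that our set approaches it. This is the main result. If the price is integrated of order $H+1/2$, with $0<H<1$, the smallest detectable effect is of order

$$T^{-H-1/2}\,\bigl(T/(\alpha L)\bigr)^{H}.$$

We obtain the whole limiting power curve as $\alpha\to0$, including its constant. The dependence on $1/\alpha$ is polynomial. Prices recorded before the panel begins improve precision, although no outcomes are observed on those dates.

Finally, we show that the same set reproduces the PE interval under independent prices. Under short-memory dependence it reproduces the infeasible interval that uses the true design variance.

Our analysis belongs to the literature on shock-based inference (Adão, Kolesár and Morales, 2019; Borusyak and Hull, 2023). The reduction of the panel to a time series is Lemma 1 of Arkhangelsky and Korovkin (2019). Test inversion follows Anderson and Rubin (1949).

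A second strand ranks a statistic among its time shifts (Harris, 2020; Yuan and Shou, 2024). From Harris we borrow a counting argument and the device of repeating a path periodically with a random phase. Our covering argument is the one used to prove ergodic theorems (Katznelson and Weiss, 1982). The limiting process is familiar from non-regular estimation (Ibragimov and Has'minskii, 1981), and its sojourn times from Berman (1992). To our knowledge, the power envelope and a procedure that approaches it are new.

Section 1.1 reviews the closest work. Sections 2 and 3 set out the model and the estimand. Section 4 states the main results, Section 5 specializes them to a random walk, and Section 6 concludes.

### 1.1 Dependent Shocks in the Inference Literature

**Majerovitz and Sastry (2023).** The authors recommend two-way clustering, HAC standard errors and randomization inference. The first two rest on large-sample approximations. The third needs a specification of the shock process.

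**Glinnan (2026).** The paper shows that HAC inference is asymptotically conservative in design-based time-series GMM. It assumes summable autocovariances and a central limit theorem for the moments.

**Picchetti (2026).** The author gives finite-sample tests of sharp nulls for an AR(1) instrument with an unknown root, including a unit root. The innovations must be invariant under a known group. That paper allows dynamic effects, which we do not. We impose neither an autoregressive form nor exchangeability.

**Harris (2020) and Yuan and Shou (2024).** Their shift test is valid in finite samples when one series is stationary. With a correlation statistic it extends at once to stationary changes. For a random walk observed only during the panel, Section 5 shows that this version gives sets at least $\sqrt8$ times as long as the optimum.

## 2 Economic Model

We take the linearized model of MFP as given. For regions $i=1,\dots,N$, dates $t=1,\dots,T$ and finitely many sectors $s$,

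$$X_{ist}=\mu_{is}+\kappa_{is}A_{is}p_{st}+\varepsilon_{ist},\qquad Y_{it}=\sum_s\beta_{is}X_{ist}+\eta_{it},\qquad p_{st}=\rho_sp_t+\zeta_{st}.\tag{1}$$

Here $X_{ist}$ is sectoral output and $Y_{it}$ is the outcome. The focal sector $q$ has price $p_t$, so $\rho_q=1$ and $\zeta_{qt}=0$. Independence across sectors corresponds to $\rho_s=0$ for $s\ne q$.

The researcher observes $(A_{iq},X_{iqt},Y_{it})$. She also observes $p_t$ on the $L\ge T$ dates $T-L+1,\dots,T$.

## 3 Potential Outcomes Framework and Estimand

Let $\mathcal F_0$ collect $(\mu,\kappa,A,\varepsilon,\beta,\eta,\rho,\zeta)$. Fix weights $a_i$. The choice $a_i=A_{iq}$ corresponds to 2SLS with region effects, and $a_i=A_{iq}-\bar A_q$ to 2SLS with region and time effects.

**Assumption 1 (Potential outcomes and first stage).** Model (1) holds and $\bar\kappa=\sum_ia_i\kappa_{iq}A_{iq}\neq0$.

**Assumption 2 (Stationary price changes).** Conditional on $\mathcal F_0$, the sequence $(p_t-p_{t-1})_{t\in\mathbb Z}$ is strictly stationary.

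Assumption 2 holds if price changes are stationary and independent of $\mathcal F_0$. The estimand is

$$\beta=\frac1{\bar\kappa}\sum_ia_i\sum_s\kappa_{is}A_{is}\rho_s\beta_{is}.$$

For $a_i=A_{iq}$ this is the estimand in Proposition 2 of MFP. It is a weighted average of the $\beta_{iq}$ plus a contamination term that vanishes without co-movement.

**Proposition 1.** *Let $\bar X_t=\sum_ia_iX_{iqt}$ and $\bar Y_t=\sum_ia_iY_{it}$. Under Assumption 1 there are $\mathcal F_0$-measurable series $u,v$ such that*

$$\bar X_t=\bar\kappa(p_t+v_t),\qquad \bar Y_t-\beta\bar X_t=\bar\kappa u_t .$$

**Proof:** See Appendix A.

Regional heterogeneity therefore cancels exactly at the true $\beta$. We call a confidence procedure *valid* if it covers $\beta$ with probability at least $1-\alpha$, given $\mathcal F_0$, whenever Assumptions 1 and 2 hold.

## 4 Estimation and Inference

A tilde denotes restriction to a stated window of dates, followed by demeaning on that window. On the window $\{1,\dots,T\}$, the 2SLS estimator and the PE standard error are

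$$\hat\beta=\frac{\langle\tilde p,\bar Y\rangle}{\langle\tilde p,\bar X\rangle},\qquad \widehat{se}^{\,2}=\frac{\sum_t\tilde p_t^2\hat u_t^2}{\langle\tilde p,\bar X\rangle^2},$$

where $\hat u$ is $\bar Y-\hat\beta\bar X$ demeaned. We include fixed effects, as MFP do in their application. The PE interval is $[\hat\beta\pm z^*\widehat{se}]$, with $z^*=\Phi^{-1}(1-\alpha/2)$.

### 4.1 The Confidence Set

To test a value $b$, put $R=\bar Y-b\bar X$ and define placebo prices $p^k_t=p_{t-k}$. Choose integers $1\le K,\ell<T/2$, and let $0/0=0$. We use three windows.

- On $I_1=\{K+1,\dots,T-K\}$, let $S_k=|\langle\tilde p^k,\tilde R\rangle|/D_k$, where
$$D_k^2=\max\Bigl\{\sum_t(\tilde p^k_t\tilde R_t)^2,\ \frac{\|\tilde p^k\|^2\|\tilde R\|^2}{K|I_1|}\Bigr\}.$$
- On $I_2=\{\ell+1,\dots,T-\ell\}$, let $\Gamma_k$ be the absolute sample correlation of $p^k$ and $R$.
- On $I_3=\{T-\ell+1,\dots,T\}$, let $Qf$ be the vector of partial sums of $\tilde f$, and let $\Lambda(f)=\|Qf\|/(\sqrt\ell\,\|\tilde f\|)$. Say that lag $k$ *fits* if
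$$\Lambda(R)\,\{1-\cos^2\angle(QR,Qp^k)\}\le1 .$$

The statistic $\Lambda^2$ is that of Kwiatkowski et al. (1992), without a lag correction. It is large for persistent series. There are two rejection rules.

**Rule P** rejects $b$ if:

- (P1) at most $\alpha(L-\ell+1)$ lags $|k|\le\ell$ have $\Gamma_k\ge\Gamma_0$;
- (P2) lag $0$ fits and no lag $\ell\le k\le L-\ell$ fits; and
- (P3) $\Lambda(p^k)>\ell^{1/4}$ for all $0\le k\le L-\ell$.

**Rule S** rejects $b$ if:

- (S1) every block of $K$ consecutive lags that contains $0$ has at most $\alpha K$ lags with $S_k\ge S_0$; and
- (S2) $\Lambda(p^k)\le\ell^{1/4}$ for all $0\le k<K$.

The set $\mathcal C$ consists of the values that neither rule rejects. It uses only observed prices.

An ordinary shift test with the lags in (P1) tolerates a rank of only $\alpha(\ell+1)$. Rule P tolerates almost $\alpha L$. This is possible because (P2) certifies, from a short stretch of data, that distant placebos could not reject even when most of their prices are unobserved.

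### 4.2 Coverage and Precision

The next two assumptions describe the settings in which we evaluate precision. They refer to sequences with $T\to\infty$, and $N$ is unrestricted. Let $B_H$ be two-sided fractional Brownian motion, with $B_H(0)=0$ and $\mathbb E(B_H(s)-B_H(s'))^2=|s-s'|^{2H}$.

**Assumption 3 (Persistent prices).**

(i) $L/T\to\lambda\in[1,\infty)$ and price changes are stationary. For some $d_T\to\infty$, the process $(p_{\lceil Ts\rceil}-p_0)/d_T$ converges weakly, uniformly on compact sets, to a process $B$. On each compact interval the law of $B$ is absolutely continuous with respect to that of $B_H$, for a fixed $H\in(0,1)$.

(ii) The pair $(u,v)$ is independent of the price. Up to an additive constant, $u_t=\sigma_T\xi_t$ with $\sigma_T>0$. The fixed sequence $\xi$ is stationary and ergodic, with mean zero and bounded spectral density, and $T^{-1/2}\sum_{t\le Ts}\xi_t$ converges weakly to standard Brownian motion. Also, $\mathbb E\langle w,v\rangle^2\le C\|w\|^2$ whenever $\sum_tw_t=0$.

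Part (i) covers random walks and stationary local-to-unity autoregressions, both with $H=1/2$. It also covers fractional integration of order $H+1/2$. Under this assumption, probabilities average over $(u,v)$ as well as the price. Define

$$r_T=\frac{\sigma_T}{d_T\sqrt T}\,(\alpha\lambda)^{-H},\qquad \Omega_H=\operatorname{Leb}\{w\in\mathbb R:B_H(w)\ge\tfrac12|w|^{2H}\},\qquad \Xi_H=(\Omega_H)^H .$$

**Assumption 4 (Short-memory prices).** Given $\mathcal F_0$, $p_t=\mu_p+\sum_{j\ge0}\psi_j\nu_{t-j}$ for a fixed filter $\psi$. The $\nu_t$ are independent, with mean zero, variances bounded away from zero and bounded fourth moments. One of the following holds:

(a) $p_t=\mu_p+\nu_t$;

(b) the $\nu_t$ are identically distributed, $\sum|\psi_j|<\infty$, and $\sum_j\psi_je^{\mathrm ij\omega}$ never vanishes.

On $\{1,\dots,T\}$, the fixed series satisfy $\tilde u\ne0$, $T\sum_t\tilde u_t^4=O(\|\tilde u\|^4)$ and $\|\tilde v\|^2=O(T)$.

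Case (a) is the setting of MFP, with moment and non-degeneracy conditions placed on the aggregated series. Under Assumption 4, let

$$\tau_T=\mathbb V\Bigl(\sum_tp_t\tilde u_t\Bigm|\mathcal F_0\Bigr)^{1/2}\Big/\sum_t\mathbb V(p_t\mid\mathcal F_0).$$

Below, $\lim_{\alpha\to0}\lim_T$ means that the statement holds with both $\liminf_T$ and $\limsup_T$.

**Theorem 1.** *Suppose Assumption 1 holds. In parts (ii) and (iii), let $\ell=\lfloor\theta T\rfloor$ for a fixed $\theta\in(0,1/2)$, and let $K\to\infty$ with $K/T\to0$.*

*(i) Under Assumption 2, $\mathbb P(\beta\in\mathcal C\mid\mathcal F_0)\ge1-\alpha$ for every $N,T,L,K,\ell$.*

*(ii) Under Assumption 3, for every $\delta>0$ there is an $M$ such that, for every $\alpha\in(0,1)$,*

$$\liminf_T\mathbb P\bigl(\mathcal C\subset[\beta\pm Mr_T]\bigr)\ge1-\delta.\tag{2}$$

*Moreover, with $\gamma=(1-\theta/\lambda)^H(1-2\theta)^{1/2}$, for every $y\ne0$,*

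$$\lim_{\alpha\to0}\lim_T\mathbb P(\beta+yr_T\notin\mathcal C)=\mathbb P(\Xi_H\le\gamma|y|).\tag{3}$$

*(iii) Under Assumption 4, $(\hat\beta-\beta)/\tau_T\to_d\mathcal N(0,1)$, and in case (a) $\widehat{se}/\tau_T\to_p1$. Suppose also that*

$$\frac1K\sum_{j=1}^{K-1}\Bigl(\sum_{t\le T-j}\tilde u_t\tilde u_{t+j}\Big/\|\tilde u\|^2\Bigr)^2\to0.\tag{4}$$

*Then for every $\delta\in(0,z^*)$, with probability tending to one,*

$$[\hat\beta\pm(z^*-\delta)\tau_T]\subset\mathcal C\subset[\hat\beta\pm(z^*+\delta)\tau_T].$$

**Proof:** See Appendices A, B and C.

The set does not use $H$, $d_T$ or $\sigma_T$, and the researcher need not know which regime holds. Condition (4) rules out residuals dominated by a trend or a fixed cycle. Coverage in the setting of MFP can be secured without it.

**Corollary 1.** *The union of $\mathcal C$ and the PE interval satisfies Theorem 1(i) and (ii). Under Assumptions 1 and 4(a) its asymptotic coverage is at least $1-\alpha$. If (4) also holds, it satisfies the inclusions in Theorem 1(iii).*

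**Proof:** See Appendix B.

### 4.3 The Power Envelope

The *benchmark economy* has one sector, with

$$X_{iqt}=A_{iq}p_t,\qquad Y_{it}=\beta X_{iqt}+A_{iq}u_t .$$

The $u_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the price. The price has stationary changes and is measured as a deviation from its mean over $1,\dots,T$. A competing procedure may use the whole panel, may be randomized, and may be tailored to this economy.

**Theorem 2.** *Let $\mathcal C'$ be any valid procedure, evaluated in the benchmark economy.*

*(i) For every $b$, every $T\ge2$ and every integer $n\ge1$,*

$$\mathbb P(b\notin\mathcal C')\le\frac{\alpha(L+n-2)}n+\frac{|\beta-b|}{\sigma}\Bigl(\frac T{2\pi}\max_{0\le k<n}\mathbb E(p_k-p_0)^2\Bigr)^{1/2}.$$

*(ii) Under Assumption 3(i), for every $y\neq0$,*

$$\limsup_{\alpha\to0}\limsup_T\mathbb P(\beta+yr_T\notin\mathcal C')\le\mathbb P(\Xi_H\le|y|).$$

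**Proof:** See Appendices A and B.

The law of $\Xi_H$ is continuous, and $\gamma\to1$ as $\theta\to0$. By (3), the bound in part (ii) therefore cannot be lowered at any $y$.

The result can also be stated in terms of length. Write $|\mathcal C'|_M=\operatorname{Leb}(\mathcal C'\cap[\beta\pm Mr_T])$.

**Corollary 2.** *In the setting of Theorem 2(ii), for every $M$,*

$$\liminf_{\alpha\to0}\liminf_T\frac{\mathbb E|\mathcal C'|_M}{r_T}\ge2\,\mathbb E\min(\Xi_H,M),\qquad \lim_{\alpha\to0}\lim_T\frac{\mathbb E|\mathcal C|_M}{r_T}=2\,\mathbb E\min(\Xi_H/\gamma,M).$$

**Proof:** See Appendix B.

Letting $M\to\infty$ and $\theta\to0$ gives the *optimal length* $2\,\mathbb E[\Xi_H]\,r_T$. By (2), truncation at a large $M$ rarely alters $\mathcal C$.

## 5 Random Walk Prices

Let the price in the benchmark economy be a driftless random walk with step variance $\varsigma^2$. Then $H=1/2$ and $r_T\sim\sigma/(\varsigma\sqrt{\alpha TL})$.

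**Proposition 2.** *The optimal length is*

$$\frac{64}{15}\sqrt{\frac2\pi}\;r_T\approx\frac{3.40\,\sigma}{\varsigma\sqrt{\alpha TL}}.$$

*Suppose $L=T$. The shift test of Harris (2020) with statistic $\Gamma_k$ rejects when at most $\alpha(\ell+1)$ lags $|k|\le\ell$ have $\Gamma_k\ge\Gamma_0$. Its length, in the same limit, is larger by the factor $\{\theta(1-2\theta)\}^{-1/2}\ge\sqrt8$.*

**Proof:** See Appendix D.

*Remark 1 (Fixed levels).* Take $n=\lceil4\alpha L\rceil$ in Theorem 2(i). For every $T$, $L$ and $\alpha$, power at distance $y\sigma/(\varsigma\sqrt{\alpha TL})$ is at most $1/4+\alpha+0.8y$. The rate in (2) is thus also necessary at conventional levels.

*Remark 2 (The value of a price model).* If the price is known to be a Gaussian random walk with step variance $\varsigma^2$, a test that is valid for every residual path detects a distance of $(2+\delta)\log(1/\alpha)\,\sigma/(\varsigma T)$, for any $\delta>0$ (Appendix D). Giving up the price model replaces this logarithm by $\alpha^{-1/2}$.

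## 6 Conclusion

Stationary price changes suffice for finite-sample inference on the price-exposure estimand. With persistent prices, the best attainable precision is given by Theorem 2, and one confidence set approaches it for every $H\in(0,1)$.

Two implications for practice follow. (i) Researchers should use the longest price record over which stationarity of changes is credible. (ii) If residuals are themselves integrated, the procedure can be applied to first differences, which preserves Assumption 2.

The results have limits. The sharp constant concerns $T\to\infty$ followed by $\alpha\to0$, and we have not studied power by simulation. Precision is established only under Assumptions 3 and 4. Between these regimes, or in short panels, $\mathcal C$ remains valid but can be the whole line. As in MFP, effects are static and do not vary over time.

## Appendix A: Finite-Sample Proofs

### A.1 Proof of Proposition 1

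By (1), $\bar X_t$ and $\bar Y_t$ are affine in $p_t$, with $\mathcal F_0$-measurable intercepts and slopes $\bar\kappa$ and $\beta\bar\kappa$. ∎

Our statistics are invariant to the scale of $R$. From now on we set $\bar\kappa=1$ and write

$$R=u+h(p+v),\qquad h=\beta-b.$$

### A.2 Proof of Theorem 1(i)

Condition on $\mathcal F_0$ and take $b=\beta$, so that $R=u$ is fixed. Let $E_j$ indicate rejection when $p$ is replaced by $p^j$ and $R$ is unchanged. Lag $k$ of $p^j$ is lag $j+k$ of $p$. The rules depend on prices only through their changes, so $(E_j)$ is stationary.

We claim that if $E_j=1$, then $\sum_{k=j}^{j+n-1}E_k\le\alpha n$ for some $1\le n\le L$.

Suppose Rule S rejects at $j$, and take $n=K$. By (S2) at $j$, (P3) fails at each of $j,\dots,j+K-1$. All rejections in this block are therefore by Rule S. Apply (S1) at the rejecting lag with the smallest $S_k$. It shows that there are at most $\alpha K$ of them.

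Suppose Rule P rejects at $j$, and take $n=L-\ell+1$. By (P3) at $j$, (S2) fails throughout $j,\dots,j+L-\ell$. By (P2) at $j$, none of $j+\ell,\dots,j+L-\ell$ fits, so Rule P does not reject there. The remaining rejections lie within $\ell$ of one another. Applying (P1) at the one with the smallest $\Gamma_k$ bounds their number by $\alpha n$. This proves the claim.

Now scan $0,\dots,M-1$ in increasing order. Start such a block at each rejection not yet covered. The blocks are disjoint, cover all rejections in this range, and lie in $[0,M+L)$. Hence $\sum_{0\le j<M}E_j\le\alpha(M+L)$. Taking expectations and letting $M\to\infty$ gives $\mathbb EE_0\le\alpha$. ∎

### A.3 Proof of Theorem 2(i)

For a price path, let $P_k\in\mathbb R^L$ be the record of $p^k$, centered at its mean over $1,\dots,T$. Let $z_k\in\mathbb R^T$ be its last $T$ entries.

For a centered record $P$ with panel part $z$, and any $R\in\mathbb R^T$, consider the data $X_{iqt}=A_{iq}z_t$ and $Y_{it}=A_{iq}(bz_t+R_t)$. Let $\phi(P,R)$ be the probability that $\mathcal C'$ excludes $b$ on these data. The benchmark generates data of this form, with $R=hz_0+u$.

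For every path and every $R$,

$$\sum_{k=0}^{n-1}\phi(P_k,R)\le\alpha(L+n-2).\tag{5}$$

To see this, note that $P_0,\dots,P_{n-1}$ depend on $L+n-2$ consecutive price changes. Repeat these changes periodically and draw the phase uniformly. The resulting changes are stationary, and $n$ of the phases produce $P_0,\dots,P_{n-1}$. The economy with this price, effect $b$ and fixed $\eta_{it}=A_{iq}R_t$ satisfies Assumptions 1 and 2. Validity gives (5).

By stationarity, $\mathbb P(b\notin\mathcal C')=\mathbb E\phi(P_k,hz_k+u)$ for every $k$. The total variation distance between $\mathcal N(hz_k,\sigma^2I)$ and $\mathcal N(hz_0,\sigma^2I)$ is at most $|h|\|z_k-z_0\|/(\sigma\sqrt{2\pi})$. Also $\mathbb E\|z_k-z_0\|^2\le T\,\mathbb E(p_k-p_0)^2$. Replace $hz_k$ by $hz_0$ at this cost, average over $k<n$, and apply (5). ∎

## Appendix B: Asymptotics with Persistent Prices

### B.1 Two Lemmas

Write $B_s=B(\cdot-s)$. For a compact interval $J$ of positive length, norms are those of $L^2(J)$ and a tilde denotes demeaning on $J$. Limits of the type in part (i) below are known (Marcus and Rosen, 2008), and we include a short proof.

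**Lemma 1.** *Under Assumption 3(i), almost surely, for every $J$:*

*(i) $\|B_s-B_{s'}\|^2=(1+o(1))\,|J|\,|s-s'|^{2H}$ as $s,s'\to0$;*

*(ii) $\langle B_s-B,f\rangle=o(|s|^H)$ as $s\to0$, for every $f\in L^2(J)$;*

*(iii) for every $s\ne0$, the functions $1,B,B_s$ are linearly independent on $J$.*

*Proof.* By absolute continuity we may take $B=B_H$. Its paths are locally Hölder of every order below $H$.

(i) Fix $J$ with rational endpoints, and let $Y(x)=x^{-2H}\int_J(B(t+x)-B(t))^2dt$ for $x>0$. Its mean is $|J|$. Increments of length $x$ that start a distance $d$ apart have squared correlation at most
$$C(1+d/x)^{4H-4}\le C(x/d)^\epsilon,\qquad \epsilon=\min(1/2,\,4-4H).$$
So $\mathbb VY(x)\le Cx^\epsilon$.

In the second Wiener chaos, the $L^r$ norm is at most $r-1$ times the $L^2$ norm for $r\ge2$ (Janson, 1997, Chapter 5). Markov's inequality and Borel–Cantelli then give $Y(1/n)\to|J|$ almost surely.

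For $1/(n+1)\le x\le1/n$, Hölder continuity of an order above $H/2$ gives $\sup_J|B(t+x)-B(t+1/n)|=o(x^H)$. Thus $Y(x)\to|J|$ as $x\downarrow0$. Monotonicity in $J$ extends this to all intervals, and to intervals whose endpoints converge. A change of variables gives (i).

(ii) If $f$ is smooth and compactly supported inside $J$, moving the shift onto $f$ gives the bound $O(|s|)$. Such $f$ are dense, and $\|B_s-B\|=O(|s|^H)$.

(iii) By (i), $B$ is constant on no interval. A linear relation must therefore read $B_s=a_0+a_1B$ on $J$. Applying (i) to both sides on a smaller interval gives $a_1=\pm1$.

Fix this sign, a rational interval $J$ and an integer $m$, and consider $1/m\le|s|\le m$. Choose $0<H'<H$, an integer $n>1/H'$, and points $t_0<\dots<t_n$ in $J$ with $t_n-t_0<1/m$. The relation forces the vector

$$V(s)=\bigl(B(t_i-s)-B(t_0-s)-a_1[B(t_i)-B(t_0)]\bigr)_{1\le i\le n}$$

to vanish. The $2n+2$ dates involved are distinct. Every nonzero contrast $\sum_j w_jB(x_j)$, with $\sum_j w_j=0$ and distinct $x_j$, has variance proportional to $\int|\sum_j w_je^{\mathrm i\omega x_j}|^2|\omega|^{-1-2H}d\omega>0$. So $V(s)$ has a density, which is bounded uniformly in $s$ by compactness.

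If $V$ has a zero, then for all small $\epsilon$ some point of an $\epsilon$-grid has $|V|\le\epsilon^{H'}$. The latter event has probability $O(\epsilon^{nH'-1})\to0$. Hence $V$ almost surely has no zero. A countable union completes the proof. ∎

Let $W$ be a standard Brownian motion, and write $W(g)=\int g\,dW$.

**Lemma 2.** *(i) Let $(g_s)_{|s|\le s_0}$ be a nonrandom continuous curve in $L^2[0,1]$ that vanishes exactly at $s=0$. Suppose that, for some $a>0$,*

$$\|g_s-g_{s'}\|=a|s-s'|^H+o(|s|^H+|s'|^H)\quad\text{as }s,s'\to0.$$

*Then, as $c\to\infty$,*

$$(ac)^{1/H}\operatorname{Leb}\{s:W(g_s)\ge\tfrac c2\|g_s\|^2\}\to_d\Omega_H .$$

*(ii) $\Omega_H$ has a finite mean and no atoms.*

*Proof.* (i) Put $G_w=c\,g_{w(ac)^{-1/H}}$. The scaled measure equals $\operatorname{Leb}\{w:W(G_w)\ge\|G_w\|^2/2\}$. Since $\|G_w-G_{w'}\|\to|w-w'|^H$, the finite-dimensional laws of $W(G_w)-\|G_w\|^2/2$ converge to those of $B_H(w)-|w|^{2H}/2$.

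Consider the measure restricted to $|w|\le M$. Each of its moments is an integral of orthant probabilities, so it converges by dominated convergence. These variables are bounded, so they converge in law.

By continuity, $\|G_w\|\ge a'|w|^H$ on the whole range, for some $a'>0$ that does not depend on $c$. The region $|w|>M$ therefore contributes at most $\int_{|w|>M}\Phi(-a'|w|^H/2)\,dw$ in expectation. A bound of the same form holds for the limit. Let $M\to\infty$.

(ii) The mean is $\int\Phi(-|w|^H/2)\,dw<\infty$. The law of the iterated logarithm at zero gives $\Omega_H>0$ almost surely.

Let $\Upsilon=B_H(1)+B_H(-1)$, and write $B_H=\Upsilon f+B'$ with $B'$ independent of $\Upsilon$. Here $f(w)$ is a positive multiple of $\int(1-\cos\omega w)(1-\cos\omega)|\omega|^{-1-2H}d\omega$. It is bounded, continuous, and positive for $w\ne0$. Then

$$\Omega_H=\operatorname{Leb}\{w:F(w)\le\Upsilon\},\qquad F(w)=\bigl(|w|^{2H}/2-B'(w)\bigr)/f(w).$$

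The function $F$ is continuous away from zero and tends to infinity as $|w|\to\infty$. Given $B'$, the measure is therefore strictly increasing in $\Upsilon$ wherever it is positive. Since $\Upsilon$ has a density, there are no atoms. ∎

### B.2 Passage to the Limit

Normalize $\sigma_T=1$ and $u=\xi$, and write $h=c/(d_T\sqrt T)$. The value $b=\beta+yr_T$ corresponds to $|c|=|y|(\alpha\lambda)^{-H}$. By Skorokhod representation, we may assume that the scaled price and the scaled partial sums of $u$ converge almost surely, locally uniformly, to independent $B$ and $W$.

Let $f_T$ be price-measurable functions, constant on the cells $((t-1)/T,t/T]$, that converge almost surely in $L^2[0,1]$ to a $B$-measurable $f$. Then

$$T^{-1/2}\sum_tf_T(t/T)\,u_t\to_pW(f).\tag{6}$$

Indeed, the left side is $\int f_T\,dW_T$, where $W_T$ is the interpolated partial-sum process. Project $f_T$ on step functions with $n$ equal cells. The projected integral converges because $W_T\to W$ uniformly. Given the price, the remainder has second moment at most $C$ times the squared projection error, by the bound on the spectral density. Let $n\to\infty$.

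We also use a consequence of Fubini's theorem and dominated convergence. Suppose the indicator of an event at lag $\lfloor sT\rfloor$ converges in probability for almost every $s$ in a bounded interval. Then the number of such lags, divided by $T$, converges in probability to the integral of the limiting indicator. Below, ties have probability zero for $s\neq0$, because the relevant Gaussian variables are nondegenerate by Lemma 1(iii).

### B.3 Proof of Theorem 1(ii)

The symbols $\lesssim$ and $\asymp$ hide positive factors that are bounded above and away from zero in probability. These factors do not depend on $c$, $k$ or $\alpha$.

**Conditions (P2) and (P3).** Work on $I_3$, with $J=[1-\theta,1]$. Uniformly in $s=k/T$ over compact sets, the rescaled $\tilde p^k$ and $Qp^k$ converge to $\tilde B_s$ and its primitive. These limits are continuous in $s$. By Lemma 1(iii) they are nonzero, and for $s\neq0$ they are not proportional to their values at $s=0$.

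Hence $\min_{0\le k\le L-\ell}\Lambda(p^k)\gtrsim\sqrt T$. With probability tending to one, (P3) holds and (S2) fails. In addition,

$$\min_{\ell\le k\le L-\ell}\sin\angle(Qp^k,Qp)\gtrsim1.\tag{7}$$

Assumption 3(ii) gives $\|Qu\|,\|Qv\|\lesssim T$, $\|\tilde u\|\asymp\sqrt T$, $\|\tilde v\|\lesssim\sqrt T$ and $|\langle\tilde u,\tilde p\rangle|\lesssim\|\tilde p\|$. Since $\|\tilde p\|\asymp d_T\sqrt T$, the cosine between $\tilde u$ and $\tilde p+\tilde v$ tends to zero. Thus $\|\tilde R\|\asymp\sqrt T+|c|$.

Let $c_*=\min(|c|,\sqrt T)$. We have $\|hQp\|\asymp|c|T$ and

$$\sin\angle(QR,Qp)\le\frac{\|QR-hQp\|}{\|hQp\|}\lesssim\frac1{c_*}.$$

When this ratio is below $1/2$, $\Lambda(R)\asymp c_*$. The fit statistic at lag $0$ is then $\lesssim1/c_*$. The sine of the angle between lines is a metric. So by (7), the fit statistic at every lag $\ell\le k\le L-\ell$ is $\gtrsim c_*$ once $c_*$ is large. Therefore

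$$\lim_{c_0\to\infty}\limsup_T\mathbb P\bigl(\text{(P2) fails for some }|c|\ge c_0\bigr)=0.\tag{8}$$

**The rank.** Work on $I_2$, with $J=[\theta,1-\theta]$. Define

$$\hat e_k=\frac{\tilde p^k}{\|\tilde p^k\|},\qquad e_s=\frac{\tilde B_s}{\|\tilde B_s\|},\qquad m_T=\frac{\|\tilde p\|}{d_T\sqrt T}\to m=\|\tilde B\|,\qquad \chi_T=\frac{\|\tilde v\|}{d_T\sqrt T}\to_p0 .$$

The lags are ranked by $|\langle\hat e_k,R\rangle|$, and

$$\bigl|\langle\hat e_k,R\rangle-\langle\hat e_k,u\rangle-c\,m_T\langle\hat e_k,\hat e_0\rangle\bigr|\le|c|\chi_T.\tag{9}$$

By Lemma 1(i) and (ii), $\tilde B_s-\tilde B=B_s-B+o(|s|^H)$ and $\|\tilde B_s\|=m+o(|s|^H)$. So

$$g_s:=m(e_s-e_0)=B_s-B+o(|s|^H).$$

By Lemma 1(i) and (iii), this curve satisfies the conditions of Lemma 2 with $a=\sqrt{1-2\theta}$. Moreover, on $|s|\le\theta$, both $\|e_s-e_0\|/|s|^H$ and $\|e_s+e_0\|$ are bounded below by a positive constant that depends on $B$.

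**Proof of (2).** If $\Gamma_k\ge\Gamma_0$, then $c\,\langle\hat e_0\pm\hat e_k,R\rangle\le0$ for one of the two signs. When $|c|\ge c_0$, (9) then gives

$$\tfrac12m_T\|\hat e_0\pm\hat e_k\|^2-2\chi_T\le|\langle\hat e_0\pm\hat e_k,u\rangle|/c_0 .$$

This condition does not involve $c$. By Section B.2, the number of lags $|k|\le\ell$ that satisfy it, divided by $T$, converges in probability. Given $B$, the mean of the limit is at most

$$\sum_\pm\int_{-\theta}^\theta2\Phi\bigl(-\tfrac12c_0m\|e_0\pm e_s\|\bigr)ds\le C_B\,c_0^{-1/H},$$

with $C_B$ finite. Take $c_0=M(\alpha\lambda)^{-H}$. The threshold in (P1), divided by $T$, tends to $\alpha(\lambda-\theta)>\alpha\lambda/2$. By Markov's inequality, the limiting probability that (P1) fails for some $|c|\ge c_0$ is at most $\mathbb E\min(1,2C_BM^{-1/H})$. This bound is free of $\alpha$ and vanishes as $M\to\infty$. Since $c_0\ge M\lambda^{-H}$, (8) completes the proof.

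**Proof of (3).** Take $c>0$. For $c<0$, replace $W$ by $-W$. By (6) and (9), the count in (P1), divided by $T$, converges in probability to

$$\mathcal O(c)=\operatorname{Leb}\{|s|\le\theta:|Z(s)|\ge|Z(0)|\},\qquad Z(s)=W(e_s)+cm\langle e_s,e_0\rangle .$$

Given $B$, $\mathbb P(Z(s)+Z(0)\le0)=\Phi(-cm\|e_s+e_0\|/2)$. This is $o(c^{-1/H})$ uniformly in $s$. Outside this event, $|Z(s)|\ge|Z(0)|$ is equivalent to

$$0\le m\{Z(s)-Z(0)\}=W(g_s)-\tfrac c2\|g_s\|^2 .$$

Lemma 2(i), applied conditionally on $B$, gives $(ac)^{1/H}\mathcal O(c)\to_d\Omega_H$. With $c=|y|(\alpha\lambda)^{-H}$, the inequality $\mathcal O(c)\le\alpha(\lambda-\theta)$ reads $(ac)^{1/H}\mathcal O(c)\le(\gamma|y|)^{1/H}$. Lemma 2(ii) and (8) yield (3). ∎

### B.4 Proof of Theorem 2(ii)

Use the notation of Section A.3, with $\sigma=1$, $h>0$ and $n=\lfloor\delta T\rfloor$, where $0<\delta<1/2$. The case $h<0$ is symmetric.

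Draw $U$ uniformly from $\{0,\dots,n-1\}$, independently of everything else, and set $R=hz_U+u$. By stationarity, $(P_U,R)$ has the benchmark law. Given the price path and $R$, the probability that $U=k$ is $w_k\propto\exp(-\|R-hz_k\|^2/2)$. Power therefore equals $\mathbb E\sum_kw_k\phi(P_k,R)$.

Let $n'=\alpha(L+n-2)$ and $N_k=\#\{j:w_j>w_k\}$. By (5) and $0\le\phi\le1$, the sum $\sum_kw_k\phi(P_k,R)$ is at most the total of the $\lceil n'\rceil$ largest weights. Each of these has $N_k<n'$. Hence

$$\mathbb P(b\notin\mathcal C')\le\mathbb P(N_U<n').$$

With probability tending to $1-2\delta$, $U$ is at least $\delta^2T$ from both ends of its range. Given such a value of $U$, stationarity shows that $N_U$ stochastically dominates

$$\#\{|j|\le\delta^2T:\ \langle u,z_j-z_0\rangle>\tfrac h2\|z_j-z_0\|^2\}.$$

By Section B.2, this count divided by $T$ converges to $\operatorname{Leb}\{|s|\le\delta^2:W(g_s)\ge\frac c2\|g_s\|^2\}$, where now $g_s=\tilde B_s-\tilde B$ on $[0,1]$. By Lemma 1, this curve satisfies the conditions of Lemma 2 with $a=1$. Since $n'/T\to\alpha(\lambda+\delta)$,

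$$\limsup_{\alpha\to0}\limsup_T\mathbb P(b\notin\mathcal C')\le2\delta+\mathbb P\bigl(\Omega_H\le|y|^{1/H}(1+\delta/\lambda)\bigr).$$

Let $\delta\to0$. ∎

### B.5 Proof of Corollaries 1 and 2

Enlarging a set preserves coverage. Under Assumption 3, with $\sigma_T=1$, we have $\langle\tilde p,p+v\rangle\asymp d_T^2T$ and $|\hat\beta-\beta|\lesssim1/(d_T\sqrt T)$. Also $\max_t|\tilde p_t|\lesssim d_T$ and $\|\hat u\|\lesssim\sqrt T$, so $\widehat{se}\lesssim1/(d_T\sqrt T)$. The PE interval thus contains only values with $|c|\lesssim1+z^*$. The product $(1+z^*)\alpha^H$ is bounded and vanishes as $\alpha\to0$, so (2) and (3) are preserved. The other claims of Corollary 1 follow from Theorem 1(iii).

For Corollary 2, write $\mathbb E|\mathcal C'|_M/r_T=\int_{-M}^M\mathbb P(\beta+yr_T\in\mathcal C')\,dy$. Apply Fatou's lemma with Theorem 2(ii). For $\mathcal C$, apply Fatou's lemma and its reverse with (3). ∎

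## Appendix C: Asymptotics with Short-Memory Prices

This appendix proves Theorem 1(iii). Condition on $\mathcal F_0$. By invariance, take $\mu_p=0$, let $u$ and $v$ have mean zero over $1,\dots,T$, and let $\|u\|^2=T$. Write $x=p+v$.

### C.1 Moment Bounds and the Estimator

Uniformly over lags $k$ and finitely supported weights $w$,

$$\mathbb V\langle w,p\rangle\asymp\|w\|^2,\qquad \mathbb E\langle w,p\rangle^4\le C\|w\|^4,\qquad \mathbb V\Bigl(\sum_tw_tp_tp_{t-k}\Bigr)\le C\|w\|^2.\tag{10}$$

The first two bounds follow by expanding in the $\nu_t$ and using Parseval's identity. For the third, note that $|\mathbb Ep_tp_{t-k}|\le m_k:=C\sum_j|\psi_j\psi_{j+|k|}|$, which is summable in $k$. The fourth cumulants have absolute sums at most $C(\sum|\psi_j|)^4$. So the covariance matrix of the products has bounded absolute row sums.

By Lyapunov's theorem, $\langle w,p\rangle$ is asymptotically normal, possibly degenerate, whenever $\max_t|w_t|\to0$ and its variance converges.

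Work on $I_1$. Let $u^\circ$ be $u$ demeaned on $I_1$ and extended by zero. Since $\sum u_t^4=O(T)$ and $K=o(T)$, we have $\|u-u^\circ\|^2=o(T)$ and $\sum(u^\circ_t)^4=O(T)$. Define

$$V_k=\mathbb V\langle p^k,u^\circ\rangle,\qquad Z_k=\frac{\langle p^k,u^\circ\rangle}{\sqrt{V_k}},\qquad G_k=\langle\tilde p^k,x\rangle,\qquad \|f\|_k^2=\sum_t(\tilde p^k_t\tilde f_t)^2 .$$

The ratio $\omega^2=V_k/\sum_t\mathbb V(p_{t-k})(u_t^\circ)^2$ does not depend on $k$. It equals one in case (a), and it is bounded above and away from zero in case (b). By (10), along any sequence of lags $|k|<K$,

$$\omega^2\|u\|_k^2/V_k\to_p1,\qquad \|x\|_k=O_p(\sqrt T),\qquad \mathbb E|G_k|\le Tm_k+C\sqrt T,\qquad \tau_TG_0/\sqrt{V_0}\to_p1.\tag{11}$$

For the first limit, demeaning $p^k$ changes $\|u\|_k$ by only $O_p(1)$.

The same estimates hold on the full window with $k=0$. Thus $(\hat\beta-\beta)/\tau_T=Z_0+o_p(1)\to_d\mathcal N(0,1)$, with $\tau_T\asymp T^{-1/2}$. On that window, $\|\hat u\|_0=\|u\|_0+O_p(1)$. Hence $\omega\,\widehat{se}/\tau_T\to_p1$, which proves the claim about $\widehat{se}$.

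### C.2 The Confidence Set

**Condition (S2).** On $I_3$, (10) and Minkowski's inequality give $\mathbb E\|Qp^k\|^4\le C\ell^4$. Chebyshev's inequality gives $\mathbb P(\|\tilde p^k\|^2<\epsilon\ell)\le C/\ell$ for a small fixed $\epsilon$. So $\mathbb P(\Lambda(p^k)>\ell^{1/4})\le C/\ell$. Since $K/\ell\to0$, with probability tending to one (S2) holds and (P3) fails. It remains to study (S1).

**The placebo distribution.** Fix a block of $K$ lags. Let $\mathbf U$ be the matrix whose columns are the corresponding shifts of $u^\circ$. By (10), the covariance matrix of the $\langle p^k,u^\circ\rangle$ is at most $C\,\mathbf U'\mathbf U$ in the positive semidefinite order. Its Frobenius norm is therefore at most $C\|\mathbf U'\mathbf U\|_F$, which is $o(KT)$ by (4).

All but a vanishing fraction of the pairs $(Z_k,Z_{k'})$ thus have vanishing correlation. Along any sequence of such pairs, the limit is a pair of independent standard normals. Computing two moments shows that, for each $y>0$,

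$$K^{-1}\#\{k\text{ in the block}:|Z_k|\ge y\}\to_p2\Phi(-y).\tag{12}$$

Moving a block by $j$ changes this fraction by at most $j/K$. A finite grid of blocks therefore makes (12) uniform over all blocks that contain $0$.

In the next two steps, $k$ is drawn uniformly from $\{|k|<K\}$, independently of the data. A statement that holds with probability tending to one then fails for only an $o_p(1)$ fraction of lags. By (11), $G_k=O_p(T/K+\sqrt T)$. Put $h_T=(K/T)^{1/8}+K^{-1/4}$.

**Nearby values.** Uniformly over $|h|\le h_T$, the triangle inequality and (11) give $\omega D_k/\sqrt{V_k}\to_p1$. The second term in $D_k^2$ is only $O_p(T/K)$. Write $\Delta(b)=|\hat\beta-b|/\tau_T$. Uniformly over these $h$,

$$S_0/\omega=\Delta(b)+o_p(1)\{1+\Delta(b)\},\qquad S_k/\omega=|Z_k|+o_p(1)\{1+\Delta(b)\}.$$

Discard an $o_p(1)$ fraction of lags, which does not depend on $b$. If $\Delta(b)\ge z^*+\delta$, every remaining lag with $S_k\ge S_0$ has $|Z_k|\ge z^*+\delta/2$. Then (S1) holds by (12). If $\Delta(b)\le z^*-\delta$, every remaining lag with $|Z_k|\ge z^*-\delta/2$ has $S_k\ge S_0$. Then (S1) fails. All values of the latter kind have $|h|\le h_T$ with probability tending to one.

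**Distant values.** By (10), the projection of $p$ on the span of $1,u,v$ over $I_1$ has norm $O_p(1)$. So $\|\tilde R\|\gtrsim|h|\sqrt T$ for all $h$. Also $D_0\lesssim(1+|h|)\sqrt T$ and $h_T\sqrt T\to\infty$. Uniformly over $|h|>h_T$,

$$S_0\gtrsim h_T\sqrt T,\qquad S_k\lesssim\sqrt K\,\bigl(h_T^{-1}+\sqrt T/K\bigr),$$

where the second bound uses the second term in $D_k^2$. Hence $S_k/S_0\lesssim(K/T)^{1/4}+K^{-1/4}\to0$. With probability tending to one, (S1) holds for all these $h$. ∎

## Appendix D: Random Walk Details

### D.1 Proof of Proposition 2

The variable $\Omega_{1/2}$ is the sum of two independent copies of the time that Brownian motion with drift $-1/2$ spends above zero. Let $f(x)$ be the Laplace transform of this time at $z>0$, for the process started at $x$.

By the Feynman–Kac formula, $f''-f'=2zf\,\mathbf 1\{x>0\}$, with $f$ bounded and $f(-\infty)=1$. Hence
$$f(x)=f(0)e^{(1-\sqrt{1+8z})x/2}\quad(x>0),\qquad f(x)=1-(1-f(0))e^x\quad(x<0).$$
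Matching derivatives gives $f(0)=2/(1+\sqrt{1+8z})$. Therefore

$$\mathbb Ee^{-z\Omega_{1/2}}=\frac{1+4z-\sqrt{1+8z}}{8z^2}=\int_0^\infty\frac{e^{-zt}-1+zt}{8z^2}\,\Pi(dt),\qquad \Pi(dt)=\sqrt{\tfrac2\pi}\,t^{-3/2}e^{-t/8}dt .$$

So $\Omega_{1/2}$ has density $\frac18\int_x^\infty(t-x)\,\Pi(dt)$, and

$$\mathbb E\,\Xi_{1/2}=\frac1{30}\int t^{5/2}\,\Pi(dt)=\frac{32}{15}\sqrt{\frac2\pi}.$$

Corollary 2 gives the first claim.

For the shift test, repeat the proof of (3) with threshold $\alpha\theta$ in place of $\alpha(\lambda-\theta)$. With $\lambda=1$ and $H=1/2$, this replaces $\gamma$ by $\{\theta(1-2\theta)\}^{1/2}\le8^{-1/2}$. ∎

### D.2 Proof of Remark 2

Take $\sigma=\varsigma=1$ and $h=c/T$. Divide the standard Gaussian density at $R-hz_0$ by its average over the known price law, holding $R$ fixed. For every fixed $R$ this ratio has mean one. Rejecting when it exceeds $1/\alpha$ is therefore valid.

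The covariance matrix of $z_0$ has nonzero eigenvalues $\lambda_j=\{4\sin^2(\pi j/2T)\}^{-1}$, for $1\le j<T$. Under the alternative, the log ratio has mean
$$\tfrac12\sum_j\log(1+h^2\lambda_j)\to\tfrac12\log\frac{\sinh c}{c}.$$
Its variance is $\sum_jh^2\lambda_j/(1+h^2\lambda_j)$, which is at most twice the mean. With $c=(2+\delta)\log(1/\alpha)$, Chebyshev's inequality shows that power tends to one as $T\to\infty$ and then $\alpha\to0$. ∎
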